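# Safe Offline Policy Improvement without Realizability: The Exact Price of an Unconditional Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees of safe robust policy improvement in offline reinforcement learning (RL) tolerate badly chosen hyperparameters, but they promise nothing if the function classes are wrong. We determine how much improvement is possible when the learned policy must match the behavior policy in reward and cost, up to $\varepsilon$, in **every** constrained MDP. Given $N$ logged episodes of length $H$, we show the following. $(i)$ There is an algorithm with this guarantee which, whenever its weight class contains the occupancy ratio $w^\pi\le B$ of a safe policy $\pi$, keeps the fraction
$$\frac{1-o(1)}{B}\sqrt{\frac{8\ln(N\varepsilon^2)}{H}}$$
of the gain of $\pi$, up to an additive $\varepsilon$. $(ii)$ This fraction is optimal, including the constant $\sqrt8$, even if safety is required only in finite MDPs where all policies are covered. $(iii)$ In every MDP with atomless state distributions, an unconditionally safe learner can do essentially no more than truncated importance sampling certifies. The main tool is a lifting theorem. Using imaginary step sizes, it turns a bounded occupancy ratio into a policy with a bounded *trajectory* likelihood ratio, at a loss of order $\sqrt H$ in the gain.

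## 1 Introduction

Offline safe RL is meant for systems, such as vehicles or treatment protocols, in which a bad policy cannot be tried out. The learner receives logs of an acceptable behavior policy $\mu$. It should return a policy that earns more and is no more dangerous.

Wei et al. (2024) formalized this as *safe robust policy improvement* (SRPI). Their algorithm, WSAC, is nearly as rewarding and as safe as $\mu$ over a wide range of hyperparameters. This robustness matters because hyperparameters cannot be validated by deployment. The same is true of the function classes, yet the guarantee assumes that they realize the value functions. If they do not, both improvement and safety may be lost.

One would like a wrong class to cost only the improvement. Importance sampling over whole trajectories tests safety without any modeling assumption. However, a policy whose state-action occupancy is well covered can have a trajectory likelihood ratio that is exponential in $H$. This leaves a basic question:

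> *If a learner must be safe whether or not its function classes are correct, how much can it improve when they are correct?*

The contributions of this paper are as follows.

1. **A lifting theorem.** From the occupancy ratio $w^\pi\le B$, and with no knowledge of the dynamics, we construct a policy whose trajectory likelihood ratio never exceeds $\Lambda$ and whose occupancy is *exactly* $d^\mu+\alpha(d^\pi-d^\mu)$. Already $\Lambda=2$ gives $\alpha\ge1/(B\sqrt H)$. Large $\Lambda$ gives $\alpha\approx\sqrt{8\ln\Lambda/H}/B$.
2. **Unconditional SRPI with guaranteed improvement.** The resulting algorithm is safe in every constrained MDP. One realizable weight function suffices for it to keep the fraction $\alpha$ of the gain. It needs no value class, policy class or Slater condition. Value classes can replace the weight class at the cost of a factor $\sqrt2$.
3. **A matching impossibility result.** No safe learner keeps an asymptotically larger fraction. In particular, a constant fraction requires $e^{\Omega(H)}$ episodes, whereas polynomially many samples give the full gain when safety may rely on realizability.
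4. **An instance-wise limit.** With atomless states, the Markov property gives essentially no help in certifying safety, on any instance.

**Table 1.** What each method assumes for its guarantee of no degradation, and what it gains when its assumptions hold.

| Method | Cost constraint | Safety assumes | Guaranteed gain |
|---|---|---|---|
| Zhu et al. (2023) | No | value realizability | that of a covered policy |
| Wei et al. (2024) | Yes | value realizability | that of the input reference policy |
| Ko et al. (2025) | Yes | value and weight realizability, Slater | that of the optimal policy |
| Thomas et al. (2015) | No | no model assumption | none relative to covered policies |
| **Theorem 5.1** | Yes | **no model assumption** | fraction $\sqrt{8\ln(N\varepsilon^2)/H}/B$, **optimal** |

The last two rows use whole episodes and a known behavior policy.

## 2 Related Work

**Offline safe RL.** Cheng et al. (2022) and Zhu et al. (2023) proved robust policy improvement without constraints, and Wei et al. (2024) added costs. Hong et al. (2024) and Ko et al. (2025) compete with the optimal safe policy under all-policy and single-policy coverage, respectively. All of these safety guarantees use realizability. The guarantee of Laroche et al. (2019) needs repeated visits to individual states. Haroon and Fleming (2026) give distribution-free guarantees for selecting safe training trajectories.

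**Importance sampling.** Testing candidates by importance sampling is the approach of Thomas et al. (2015), and our selection step is of this kind. Metelli et al. (2018) optimize importance sampling bounds. What is new here is the construction of testable candidates that keep the optimal share of a covered policy's gain. For comparison, conservative policy iteration (Kakade and Langford, 2002) takes steps of order at most $1/H$. The occupancy ratio is a conditional expectation of the trajectory ratio (Liu et al., 2020), and our lifting theorem goes in the reverse direction.

**Lower bounds.** Foster et al. (2022) and Jia et al. (2024) show that value realizability and coverage do not suffice for offline learning and evaluation. We borrow their device of hiding latent states behind random labels. Wang (2026) shows that, with history-dependent logs, coverage of entire action sequences limits every sound certifier. Theorem 5.5 is a statement of that type for Markov environments, with a proof in the spirit of Shah and Peters (2020) and Barber (2020). To our knowledge, the improvement attainable under unconditional safety has not been determined before.

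**Techniques.** Mixing occupancies by a Markov policy is classical (Altman, 1999), and the real tilts below resemble the incremental interventions of Kennedy (2019). Products $\prod_j(1+ivx_j)$ appear in Salem and Zygmund (1947) and McLeish (1974). Imaginary steps are used for numerical differentiation by Squire and Trapp (1998).

## 3 Preliminaries

### 3.1 Constrained Markov Decision Process

An episodic constrained MDP (CMDP) has horizon $H\ge5$, a layered standard Borel state space $\mathcal S$, and a finite action space $\mathcal A$. An episode starts at $s_1\sim\rho$. After action $a_h$, the environment draws $(r_h,c_h,s_{h+1})\sim P(\cdot\mid s_h,a_h)$. Rewards and costs are bounded reals whose totals $R=\sum_hr_h$ and $C=\sum_hc_h$ lie in $[0,1]$.

Policies may depend on the history, so mixtures of policies are policies. Write $J_r(\pi)=\mathbb E_\pi R$ and $J_c(\pi)=\mathbb E_\pi C$. Both are linear in the occupancies $d_h^\pi$, the laws of $(s_h,a_h)$. For a Markov policy, $Q_r^\pi$ and $Q_c^\pi$ are the action-value functions.

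The behavior policy $\mu$ is Markov and known. Put
$$\Delta_r(\pi)=J_r(\pi)-J_r(\mu),\qquad\Delta_c(\pi)=J_c(\pi)-J_c(\mu),$$
and call $\pi$ *safe* if $\Delta_c(\pi)\le0$. The *occupancy ratio* and the *trajectory ratio* of $\pi$ are
$$w^\pi(s_h,a_h)=\frac{d_h^\pi(s_h,a_h)}{d_h^\mu(s_h,a_h)},\qquad L^\pi=\prod_{h=1}^H\frac{\pi(a_h\mid\text{history})}{\mu(a_h\mid s_h)}.$$
We set $L^\pi=\infty$ if a denominator vanishes. A policy is *$B$-covered* if $d_h^\pi\le Bd_h^\mu$ for all $h$. Throughout, $B\ge2$ and $\varepsilon,\delta\in(0,1)$.

### 3.2 Function Approximation

The learner has a finite class $\mathcal W$ of functions $\mathcal S\times\mathcal A\to[0,B]$. In Theorem 5.2 it instead has finite value classes $\mathcal F$ and $\mathcal G$. Assumptions on these classes are used to prove improvement, and never to prove safety.

### 3.3 Offline RL

The dataset consists of $N$ independent episodes of $\mu$. A learner maps the dataset to a policy $\hat\pi$, possibly at random. It may use any information fixed in advance, including a guess of the entire model.

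**Definition 3.1 (Unconditional SRPI).** A learner is *$(\varepsilon,\delta)$-safe* if, in every CMDP on $(\mathcal S,\mathcal A)$, with probability at least $1-\delta$,
$$\Delta_r(\hat\pi)\ge-\varepsilon\qquad\text{and}\qquad\Delta_c(\hat\pi)\le\varepsilon.$$

**Remark 3.2 (Whole episodes are necessary).** Wei et al. (2024) observe independent transitions. In that data model, Definition 3.1 rules out any guaranteed gain beyond $\varepsilon$.

To see this, let $\mu$ be uniform on $\{\pm1\}$ and let the reward be $\mathbf 1\{a_1=1\}$. Let $s_2$ be uniform on a large set, let $c_2$ be a fair coin, and let later steps be idle. A $2$-covered safe policy gains $1/2$. In an alternative CMDP, split the set into two random halves, let $a_1$ select the half, and charge cost $1$ on the half selected by $a_1=1$. There $\Delta_c=\Delta_r$. As the set grows, the probability that one of its states appears twice in the data tends to zero, and the two data laws become indistinguishable.

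## 4 Lifting Occupancy Ratios with Imaginary Step Sizes

Fix any $w:\mathcal S\times\mathcal A\to[0,B]$. Define
$$x(s,a)=\frac{2w(s,a)}B-1,\qquad y(s)=\sum_a\mu(a\mid s)x(s,a),\qquad b=1-\frac2B.$$
Then $x,y\in[-1,1]$. For complex $t$ with $|t|<1$, let
$$Z_h(t)=\prod_{j\le h}\frac{1+t\,x(s_j,a_j)}{1+t\,y(s_j)},\qquad\varphi(t)=\frac2B\cdot\frac t{1-bt}.$$

For real $t$, the product $Z_H(t)$ is the trajectory ratio of the Markov policy
$$\mu(a\mid s)\,\frac{1+t\,x(s,a)}{1+t\,y(s)}.\tag{1}$$
If $w=w^\pi$, this policy has occupancy $d^\mu+\varphi(t)(d^\pi-d^\mu)$. It therefore keeps the same fraction of the change in reward and of the change in cost, which is why no Slater condition is needed.

**Can a real step size keep the trajectory ratio bounded?** Only if it is very small. The ratio can reach $(1+t)^H$, so a constant bound forces $t=O(1/H)$. Truncating the ratio destroys the exact occupancy identity. On the imaginary axis, however,
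$$|Z_h(iv)|\le(1+v^2)^{h/2}\le e^{Hv^2/2}\tag{2}$$
on *every* trajectory, so steps of size $1/\sqrt H$ remain bounded. The next lemma converts complex steps into a policy.

**Lemma 1.** *Let $\nu$ be a finite complex measure with compact support in the open unit disc, and put $L_h=\operatorname{Re}\int Z_h\,d\nu$. Suppose that $L_0=1$ and that $L_h\ge0$ on every history. Then*
$$\pi_w(a_h\mid\text{history})=\mu(a_h\mid s_h)\,L_h/L_{h-1}$$
*(read as $\mu$ when $L_{h-1}=0$) is a policy with trajectory ratio $L_H$. If $w=w^\pi$ for some policy $\pi$, then*
$$d_h^{\pi_w}=d_h^\mu+\alpha\,(d_h^\pi-d_h^\mu)\quad\text{for all }h,\tag{3}$$
*where $\alpha=\operatorname{Re}\int\varphi\,d\nu$.*

The simplest choice is
$$L_h=1+\frac{\Lambda-1}{\sqrt e}\operatorname{Im}Z_h\!\left(\frac i{\sqrt H}\right),\qquad1<\Lambda\le2.\tag{4}$$
By (2), it lies in $[2-\Lambda,\Lambda]$. The memory of this policy is one complex number. For large $\Lambda$ we instead integrate a Gaussian kernel along the imaginary axis.

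**Theorem 4.1 (Lifting).** *For every $\Lambda\in(1,e^H]$ there is a measure $\nu$ as in Lemma 1, independent of $w$ and of the CMDP, such that $0\le L_h\le\Lambda$ on every history. It can be chosen so that the coefficient in (3) satisfies:*

*(a) $\alpha\ge(\Lambda-1)/(B\sqrt H)$ if $\Lambda\le2$;*

*(b) $\alpha\ge c_0\sqrt{\ln\Lambda/H}/B$ if $\Lambda\ge2$, where $c_0>0$ is universal;*

*(c) $\alpha\ge(1-\eta)\sqrt{8\ln\Lambda/H}/B$ if $K\le\Lambda\le e^{H/K}$, where $\eta\in(0,1)$ is arbitrary and $K$ depends only on $\eta$.*

The bound on the trajectory ratio holds for every $w$. Only the identity (3) needs $w$ to be correct. The proofs are in Appendices B.1 and B.2.

## 5 Theoretical Analysis

### 5.1 Main Algorithm

The algorithm lifts every weight function and tests the resulting policies on the data.

**Algorithm 1 (Imaginary-Step Policy Improvement).**

1. **Input:** episodes $\tau_1,\dots,\tau_N$, the policy $\mu$, the class $\mathcal W$, a tolerance $\varepsilon$ and a bound $\Lambda$.
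2. For each $w\in\mathcal W$, form the policy $\pi_w$ of Theorem 4.1. The candidates are these policies and $\mu$.
3. For each candidate $\pi$, compute
$$\hat\Delta_r(\pi)=\frac1N\sum_{j=1}^N\big(L^\pi(\tau_j)-1\big)R(\tau_j),\qquad\hat\Delta_c(\pi)=\frac1N\sum_{j=1}^N\big(L^\pi(\tau_j)-1\big)C(\tau_j).$$
4. **Output** a candidate $\hat\pi$ that maximizes $\hat\Delta_r$ subject to $\hat\Delta_c\le\varepsilon/2$.

### 5.2 Theoretical Guarantees

**Theorem 5.1 (Main Theorem).** *Let $\iota=\ln(4|\mathcal W|/\delta)$ and $1<\Lambda\le\min\{N\varepsilon^2/(16\iota),e^H\}$. Let $\alpha$ be as in Theorem 4.1. Then Algorithm 1 is $(\varepsilon,\delta)$-safe, and its output always satisfies $L^{\hat\pi}\le\Lambda$. Moreover, with probability at least $1-\delta$,*
$$\Delta_r(\hat\pi)\ge\alpha\,\Delta_r(\pi)-\varepsilon\qquad\text{for every safe }\pi\text{ with }w^\pi\in\mathcal W.\tag{5}$$

**Remark.** With $\Lambda=2$ one may take $\varepsilon=\sqrt{32\iota/N}$. Safety then holds at rate $1/\sqrt N$ with no dependence on $H$ or $B$, and $\alpha\ge1/(B\sqrt H)$.

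**Remark.** An additive tolerance says little about failures that are too rare to appear in the data. The bound $L^{\hat\pi}\le\Lambda$ covers them: no event, whether or not it is labeled with a cost, becomes more than $\Lambda$ times as likely as under $\mu$.

Value classes can be used in place of $\mathcal W$.

**Theorem 5.2 (Value classes).** *Let $k=\lceil12/\varepsilon\rceil$, $\iota'=\ln(4(k+1)|\mathcal F||\mathcal G|/\delta)$, $1<\Lambda\le N\varepsilon^2/(64\iota')$ and $t=\sqrt{1-\Lambda^{-1/H}}$. There is an $(\varepsilon,\delta)$-safe learner with the following property.*

*Let $\pi$ be safe and $B$-covered, and let $\pi^\circ$ be the policy (1) for $w=w^\pi$. Suppose that $\mathcal F$ and $\mathcal G$ contain functions within $\varepsilon/(12H)$ of $Q_r^{\pi^\circ}$ and $Q_c^{\pi^\circ}$, respectively, in the supremum norm. Then with probability at least $1-\delta$,*
$$\Delta_r(\hat\pi)\ge\varphi(t)\,\Delta_r(\pi)-\varepsilon.$$

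Here $\varphi(t)\ge2t/B$, which is $(1-o(1))\sqrt{4\ln\Lambda/H}/B$ when $\ln\Lambda=o(H)$. Both theorems are proved in Appendix B.3.

### 5.3 The Limit of Safe Robust Policy Improvement

**Theorem 5.3 (Impossibility).** *Let $n=N\varepsilon^2\ge1$. Consider either of two regimes:*

*(a) $H\ge6\ell_0\ln^2(2B)$, where $\ell_0=\ln(169B^2n)$. Put $\bar\alpha=15\sqrt{\ell_0/H}/B$.*

*(b) $K'\le n\le e^{H/K'}$, where $\eta\in(0,1)$ is arbitrary and $K'$ depends only on $\eta$ and $B$. Put $\bar\alpha=(1+\eta)\sqrt{8\ln n/H}/B$.*

*There is a CMDP $M_0$ with two actions, uniform $\mu$ and $\mathrm{poly}(H,N,1/\varepsilon)$ states, in which an optimal policy $\pi^*$ is safe and $B$-covered and has $\Delta_r(\pi^*)=1/2$. Every $(\varepsilon,1/8)$-safe learner satisfies*
$$\Delta_r(\hat\pi)\le(\bar\alpha+8\varepsilon)\,\Delta_r(\pi^*)$$
*with probability at least $1/2$ in $M_0$. This remains true if only the cost condition of Definition 3.1 is imposed, and only in CMDPs where **all** policies are $4BH^2$-covered.*

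*In addition, every policy with $L^\pi\le n$ has $\Delta_r(\pi)\le\bar\alpha\,\Delta_r(\pi^*)$ in $M_0$.*

The learner may be handed $M_0$ itself as its guess of the model. The obstacle is therefore verification, and richer function classes cannot remove it. The last assertion shows that the constant in Theorem 4.1(c) is optimal.

**Corollary 5.4 (The exact price).** *Fix $B\ge2$ and $\delta\le1/8$. Let $\alpha^*$ be the supremum of those $\alpha$ such that, for all $\mathcal S,\mathcal A,\mu$ and all $\mathcal W$ of size at most $W$, some $(\varepsilon,\delta)$-safe learner satisfies (5) with probability at least $1-\delta$ in every CMDP. If*
$$N\varepsilon^2\to\infty,\qquad\ln(N\varepsilon^2)=o(H),\qquad\varepsilon=O(H^{-1/2}),\qquad\ln W\le(N\varepsilon^2)^{o(1)},$$
*then*
$$\alpha^*=\frac{1+o(1)}B\sqrt{\frac{8\ln(N\varepsilon^2)}H}.$$

**Remark.** The bound $B$ cannot be replaced by the $\ell_2$ concentrability used by Wei et al. (2024). Start $M_0$ with probability $1/B$, and otherwise run an idle chain on which $\pi^*=\mu$. Then $\mathbb E_\mu(w^{\pi^*})^2\le2$ in every layer. A safe learner for this problem yields a $(B\varepsilon,\delta)$-safe learner for the original one, so Theorem 5.3 still applies with $B\varepsilon$ in place of $\varepsilon$.

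The last result concerns individual instances. Call $\pi$ *$(\Lambda,\varepsilon)$-certifiable* if
$$\mathbb E_\pi\big[R\,\mathbf 1\{L^\pi\le\Lambda\}\big]\ge J_r(\mu)-\varepsilon,\qquad1-\mathbb E_\pi\big[(1-C)\mathbf 1\{L^\pi\le\Lambda\}\big]\le J_c(\mu)+\varepsilon.$$
In words, $\pi$ still matches $\mu$ when every trajectory with ratio above $\Lambda$ is assigned the worst outcome. Truncated importance sampling estimates both left-hand sides to accuracy $\varepsilon$ from $O(\Lambda\varepsilon^{-2}\ln(2/\delta))$ episodes.

**Theorem 5.5 (Instance-wise limit).** *Let $M$ be any CMDP whose initial and next-state distributions are atomless. For any $(\varepsilon,\delta)$-safe learner, let $\bar\pi$ be the mixture of its outputs over datasets drawn from $M$. Then $\bar\pi$ is $\big((N+1)/\varepsilon,\;2\varepsilon+\delta\big)$-certifiable in $M$.*

The learner's expected gain is $\Delta_r(\bar\pi)$, so it is at most the gain of the best such certifiable policy. The proofs are in Appendices B.4 and B.5.

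## 6 Conclusion

Safe robust policy improvement can be made independent of realizability, and the fraction of the gain that survives is asymptotically $\sqrt{8\ln(N\varepsilon^2)/H}/B$. Any method that promises more must rest its safety claim on an assumption about the environment, and polynomial all-policy coverage is not a sufficient one. Our algorithms enumerate their function classes and use the action probabilities of $\mu$. Oracle-efficient versions remain open, as does the factor $\sqrt2$ in Theorem 5.2.

# Supplementary Material

## A Auxiliary Lemmas

**Lemma 2 (Bernstein's inequality).** *Consider $N$ i.i.d. variables with variance at most $v$ that take values in an interval of length $m$. With probability at least $1-2e^{-\iota}$, their average is within $\sqrt{2v\iota/N}+2m\iota/(3N)$ of its mean.*

We next define the Gaussian kernel. Fix $\eta\in(0,1)$ and $1\le D\le\eta^3H/3200$. Set
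$$\beta=(1+\eta)H,\qquad q=\eta/20,\qquad t_0=\sqrt{2D/\beta},\qquad\zeta=\sqrt H\,e^{-\eta^3H/3200}.$$
Then $H^{-1/2}\le t_0\le q/2$. For $F$ analytic near the square $\mathcal Q=\{|\operatorname{Re}t|\le q,\ |\operatorname{Im}t|\le q\}$, define
$$I[F]=\sqrt{\frac\beta{2\pi}}\;\operatorname{Re}\int_{-q}^qF(iv)\,e^{\beta(iv-t_0)^2/2}\,dv.$$

**Lemma 3.** *For all $H$ larger than a constant depending on $\eta$, all $h\le H$ and all histories,*
$$-\zeta\le I[Z_h]\le\sqrt{2/\eta}\;e^D.\tag{6}$$
*As $H\to\infty$ with $\eta$ fixed, uniformly in $D$ and $B$,*
$$I[1]=1+o(1),\qquad I[\varphi]\ge\Big(1-\frac\eta{20}-o(1)\Big)\frac{2t_0}B.\tag{7}$$

*Proof.* **Upper bound in (6).** The kernel $e^{\beta(iv-t_0)^2/2}$ has modulus $e^{D-\beta v^2/2}$. By (2),
$$I[Z_h]\le e^D\sqrt{\frac\beta{2\pi}}\int_{\mathbb R}e^{-\eta Hv^2/2}\,dv=e^D\sqrt{\frac{1+\eta}\eta}.$$

**Lower bound in (6).** Write $x_j=x(s_j,a_j)$ and $y_j=y(s_j)$. The integrand is $e^{\Phi(iv)}$, where
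$$\Phi(t)=\frac\beta2(t-t_0)^2+\sum_{j\le h}\big[\log(1+tx_j)-\log(1+ty_j)\big]$$
with principal logarithms. The function $\Phi$ is real on $[-q,q]$, and $\Phi(0)=D$. Moreover,
$$\Phi''(0)=\beta+\sum_j(y_j^2-x_j^2)\in[\eta H,3H],\qquad|\Phi'''|\le\frac{4H}{(1-\sqrt2q)^3}\le6H\ \text{ on }\mathcal Q.$$
Since $6H\sqrt2q\le\eta H/2$, we have $\eta H/2\le\operatorname{Re}\Phi''\le4H$ on $\mathcal Q$. For real $p,v\in[-q,q]$, the term $iv\Phi'(p)$ is purely imaginary, so Taylor's formula gives
$$\Phi(p)-2Hv^2\le\operatorname{Re}\Phi(p+iv)\le\Phi(p)-\eta Hv^2/4.\tag{8}$$

Let $p_*$ minimize $\Phi$ on $[-q,q]$. By convexity, $\Phi\le D$ between $0$ and $p_*$. Use Cauchy's theorem to move the segment of integration to $\operatorname{Re}t=p_*$. By (8), the two horizontal edges contribute at most
$$E:=2q\,e^{D-\eta Hq^2/4}$$
in modulus. It remains to bound $T=\operatorname{Re}\int_{-q}^qe^{\Phi(p_*+iv)}dv$ from below.

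*Case $|p_*|=q$.* Strong convexity and the optimality of $p_*$ give $\Phi(p_*)\le D-\eta Hq^2/4$. Hence $T\ge-E$ by (8).

*Case $|p_*|<q$.* Now $\Phi'(p_*)=0$ and $\Phi''(p_*)$ is real, so $|\operatorname{Im}\Phi(p_*+iv)|\le H|v|^3$. For $|v|\le H^{-1/3}$, the real part of the integrand is therefore at least half its modulus. Apply the lower bound in (8) on $|v|\le H^{-1/2}$ and the upper bound on $|v|>H^{-1/3}$. This gives
$$T\ge e^{\Phi(p_*)}\Big(e^{-2}H^{-1/2}-2q\,e^{-\eta H^{1/3}/4}\Big),$$
which is nonnegative for large $H$.

In both cases $I[Z_h]\ge-2E\sqrt{\beta/2\pi}$. Since $\eta Hq^2/4=\eta^3H/1600$, this is at least $-\zeta$.

**Proof of (7).** Suppose $|F|\le1$ on $\mathcal Q$, and move the segment to $\operatorname{Re}t=t_0$. On the horizontal edges the kernel has modulus at most $e^{D-\beta q^2/2}$. With $V\sim\mathcal N(0,1/\beta)$, it follows that
$$\Big|I[F]-\mathbb E\big[\operatorname{Re}F(t_0+iV)\,\mathbf 1\{|V|\le q\}\big]\Big|\le\zeta.$$
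Taking $F=1$ gives the first claim. The function $F(t)=t/(1-bt)$ satisfies $|F|\le1$ and $|F(t)-t|\le2|t|^2$ on $\mathcal Q$. Thus
$$I[F]\ge t_0\Pr(|V|\le q)-2t_0^2-2/\beta-\zeta.$$
Finally, $2t_0^2\le\eta t_0/20$, and $2/\beta+\zeta=o(t_0)$ because $t_0\ge H^{-1/2}$. ∎

## B Missing Proofs

### B.1 Proof of Lemma 1

By the definition of $y$, we have $\sum_{a_h}\mu(a_h\mid s_h)Z_h(t)=Z_{h-1}(t)$. The same identity holds for $L_h$ by linearity. Hence $\pi_w$ is a probability distribution at each history. If $L_{h-1}=0$, nonnegativity forces $L_h=0$ for every action that $\mu$ can take. The action ratios therefore telescope to $L_h$ after $h$ steps.

Now let $w=w^\pi$, and consider the complex measure
$$m_h=d_h^\mu+\varphi(t)(d_h^\pi-d_h^\mu)=\frac{1+tx}{1-bt}\,d_h^\mu.$$
Its state marginal has density $(1+ty)/(1-bt)$ with respect to the state marginal of $d_h^\mu$. We show by induction that
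$$\mathbb E_\mu\big[Z_h(t)\,\mathbf 1\{(s_h,a_h)\in\cdot\}\big]=m_h.\tag{9}$$

First, $\mathbb E_\mu[Z_{h-1}(t)\mathbf 1\{s_h\in\cdot\}]$ equals the state marginal of $m_h$. For $h=1$, both equal $\rho$. For $h>1$, both are the image of $m_{h-1}$ under the transition kernel. For the former this follows from the Markov property and the induction hypothesis. For the latter it follows because $d^\mu$ and $d^\pi$ both satisfy the flow equations.

Multiplying this state measure by $\mu(a\mid s)(1+tx)/(1+ty)$ gives $m_h$, which proves (9). Integrating (9) against $\nu$ and taking real parts gives (3). ∎

### B.2 Proof of Theorem 4.1

**(a)** Formula (4) corresponds to $\nu=\delta_0-i(\Lambda-1)e^{-1/2}\delta_{i/\sqrt H}$, where $\delta_t$ is a point mass. We have $L_0=1$, and $0\le L_h\le\Lambda$ by (2). Since $H\ge5$ and $2/\sqrt e>6/5$,
$$\alpha=\frac{\Lambda-1}{\sqrt e}\cdot\frac2{B\sqrt H\,(1+b^2/H)}\ge\frac{\Lambda-1}{B\sqrt H}.$$

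**(c)** Take $D=\ln(\Lambda\sqrt\eta/2)$. If $K$ is large, then
$$\max\{1,(1-\eta/10)\ln\Lambda\}\le D\le\eta^3H/3200,$$
and $H\ge K\ln K$ is as large as Lemma 3 requires. Define
$$L_h=\frac{I[Z_h]+\zeta}{I[1]+\zeta}.$$
This has the form required by Lemma 1, with the term $\zeta$ coming from a point mass at $0$. By Lemma 3, $L_0=1$ and
$$0\le L_h\le(1+o(1))(\Lambda/\sqrt2+\zeta)\le\Lambda.$$
Since $\varphi(0)=0$,
$$\alpha=\frac{I[\varphi]}{I[1]+\zeta}\ge\Big(1-\frac\eta{20}-o(1)\Big)\sqrt{\frac{1-\eta/10}{1+\eta}}\cdot\frac1B\sqrt{\frac{8\ln\Lambda}H}.$$
The prefactor is at least $1-\eta/20-\eta/10-\eta/2-o(1)$, which exceeds $1-\eta$ for large $K$.

**(b)** Let $K\ge1$ be the constant in (c) for $\eta=1/2$, and put $\Lambda'=\min\{\Lambda,e^{H/K}\}$. Then $\ln\Lambda'\ge(\ln\Lambda)/K$. If $\Lambda'\ge K$, apply (c) with $\Lambda'$. Otherwise $\ln\Lambda\le K\ln K$, and (a) with the bound $2$ suffices. ∎

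### B.3 Proofs of Theorems 5.1 and 5.2

**Theorem 5.1.** In any CMDP, every candidate has $0\le L^\pi\le\Lambda$ and $\mathbb E_\mu L^\pi=1$. The summands in Step 3 are therefore unbiased, lie in $[-1,\Lambda-1]$, and have variance at most $\Lambda$. By Lemma 2 and a union bound, with probability at least $1-\delta$ every estimate has error at most
$$\varepsilon/\sqrt8+\varepsilon^2/24\le\varepsilon/2.$$
The estimates for $\mu$ are exactly zero, so $\mu$ is feasible. On this event, $\Delta_r(\hat\pi)\ge-\varepsilon/2$ and $\Delta_c(\hat\pi)\le\varepsilon$.

Let $\pi$ be safe with $w=w^\pi\in\mathcal W$. By (3), $\Delta_c(\pi_w)=\alpha\Delta_c(\pi)\le0$, so $\pi_w$ is feasible on the same event. Hence
$$\Delta_r(\hat\pi)\ge\Delta_r(\pi_w)-\varepsilon=\alpha\Delta_r(\pi)-\varepsilon.\qquad∎$$

**Theorem 5.2.** *The learner.* Let $\mathcal T(s)$ be the set of distributions (1) as $x(s,\cdot)$ ranges over $[-1,1]^{\mathcal A}$. For each $f\in\mathcal F$, $g\in\mathcal G$ and $\lambda\in\{0,1/k,\dots,1\}$, form the Markov policy that maximizes the mean of $(1-\lambda)f-\lambda g$ over $\mathcal T(s)$ at every state. The candidates are these policies and $\mu$.

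Compute the estimates of Step 3 with $\min\{L^\pi,2\Lambda/\varepsilon\}$ in place of $L^\pi$, and extend them linearly to mixtures. Output a mixture that maximizes $\hat\Delta_r$ subject to $\hat\Delta_c\le2\varepsilon/3$.

*Safety.* At every state,
$$\sum_a\mu(a\mid s)\Big(\frac{1+tx}{1+ty}\Big)^2\le\frac{1+2ty+t^2}{(1+ty)^2}\le\frac1{1-t^2},$$
where the last step is equivalent to $t^2(y+t)^2\ge0$. Thus each candidate has $\mathbb E_\mu(L^\pi)^2\le\Lambda$ in every CMDP.

Since $(z-m)_+\le z^2/(4m)$, clipping causes a bias of at most $\varepsilon/8$. The summands have variance at most $\Lambda$ and range at most $2\Lambda/\varepsilon$. By Lemma 2 and a union bound, with probability at least $1-\delta$ all errors are at most
$$\varepsilon/8+\varepsilon/\sqrt{32}+\varepsilon/48<\varepsilon/3.$$
The same bound holds for mixtures. Since $\mu$ is feasible, the learner is safe.

*Improvement.* Let $J_\lambda=(1-\lambda)J_r-\lambda J_c$, and let $f,g$ be the assumed approximations. Note that $\pi^\circ(\cdot\mid s)\in\mathcal T(s)$. For $\lambda$ on the grid, the candidate $\pi'$ built from $(f,g,\lambda)$ therefore has $J_\lambda$-advantage at least $-\varepsilon/(6H)$ over $\pi^\circ$ at every state. Summing along an episode by the performance difference identity (Kakade and Langford, 2002) gives
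$$J_\lambda(\pi')\ge J_\lambda(\pi^\circ)-\varepsilon/6.$$

Rounding an arbitrary $\lambda\in[0,1]$ to the grid loses at most $2/k\le\varepsilon/6$ more. By the minimax theorem, a single mixture $\tilde\pi$ of candidates satisfies $J_\lambda(\tilde\pi)\ge J_\lambda(\pi^\circ)-\varepsilon/3$ for all $\lambda$. Take $\lambda=0$ and $\lambda=1$, and apply Lemma 1 with $\nu=\delta_t$. We obtain
$$\Delta_r(\tilde\pi)\ge\varphi(t)\Delta_r(\pi)-\varepsilon/3,\qquad\Delta_c(\tilde\pi)\le\varepsilon/3.$$
So $\tilde\pi$ is feasible, and $\Delta_r(\hat\pi)\ge\Delta_r(\tilde\pi)-2\varepsilon/3$. ∎

### B.4 Proofs of Theorem 5.3 and Corollary 5.4

Choose $H=H_1+H_2$ and $\ell\ge1$ with $H_1\ge\log_2(B/2)$ and $2\ell\le\min\{H_1,H_2\}$. Their values are fixed in Step 5.

**Step 1: The instance.** The actions are $\pm1$. A state consists of the time, an alive/dead flag, and a label in $[m]$, where $m$ is fixed in Step 3. In $M_0$ the labels are independent and uniform, and the agent starts alive.

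Define $\theta\in[0,1]$ by $(1-\theta/2)^{H_1}=2/B$. During the first $H_1$ steps, each play of $-1$ kills a living agent with probability $\theta$. After that the flag is constant. Let $U=1$ if it is alive and $U=0$ otherwise. Each of the last $H_2$ steps pays $(1+Ua_h)/(2H_2)$. The only cost is a fair coin $c_H\in\{0,1\}$.

Let $A_1$ and $A_2$ be the sums of the actions in the two phases. Then
$$\Delta_r(\pi)=\frac{\mathbb E_\pi[UA_2]}{2H_2}.$$
The policy $\pi^*$ that always plays $+1$ is optimal and safe, and it gains $1/2$. Under $\mu$, the agent is alive with probability at least $2/B$ at every step. Hence $\pi^*$ is $B$-covered.

**Step 2: A large gain requires atypical actions.** Put $z_j=\sqrt{2\ell H_j}\le H_j$ for $j=1,2$, and define
$$\psi=\frac{z_2\mathbf 1\{A_1>z_1\}+(A_2-z_2)_+}{H_2}\in[0,1].$$
Pointwise, $UA_2\le z_2U\mathbf 1\{A_1\le z_1\}+H_2\psi$.

On the event $\{U=1,A_1\le z_1\}$, the agent survives at least $(H_1-z_1)/2$ plays of $-1$. Under any policy, this has probability at most
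$$(1-\theta)^{(H_1-z_1)/2}\le(1-\theta/2)^{H_1-z_1}=(2/B)^{1-z_1/H_1}.$$
Thus every policy satisfies
$$\frac{\Delta_r(\pi)}{\Delta_r(\pi^*)}\le\frac{z_2}{H_2}\Big(\frac2B\Big)^{1-z_1/H_1}+\mathbb E_\pi\psi.\tag{10}$$
Here and below, $\mathbb E_\pi\psi$ is computed in $M_0$.

Under $\mu$, Hoeffding's inequality gives $\Pr(A_1>z_1)\le e^{-\ell}$ and
$$\mathbb E_\mu(A_2-z_2)_+^2\le\int_0^\infty2u\,e^{-(z_2+u)^2/(2H_2)}\,du\le2H_2e^{-\ell}.$$
Since $\ell\ge1$, it follows that
$$(\mathbb E_\mu\psi^2)^{1/2}\le\sigma:=2\,\frac{z_2}{H_2}\,e^{-\ell/2}.\tag{11}$$

**Step 3: Alternatives that charge for atypical actions.** Let $\kappa=\min\{1/4,\,1/(6\sigma\sqrt N)\}$. Let $\tilde M$ be the non-Markov environment that agrees with $M_0$ except that $c_H$ is Bernoulli with mean $1/2+\kappa\psi$. Its cost value is $\tilde J_c(\pi)=1/2+\kappa\mathbb E_\pi\psi$.

The Kullback–Leibler divergence of one logged episode of $\tilde M$ from one of $M_0$ is at most $4\kappa^2\sigma^2$. By Pinsker's inequality, the two dataset laws are within total variation
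$$\kappa\sigma\sqrt{2N}\le1/4.\tag{12}$$

We now simulate $\tilde M$ by Markov models. Let $\Omega=\mathbb Z_{H_1+1}\times\mathbb Z_{H_2+1}$, so that $|\Omega|\le H^2$. A hidden counter $\omega\in\Omega$ starts at $(0,0)$ with probability $1/2$, and at a uniform point otherwise. Each play of $+1$ increments the coordinate of the current phase.

Regard $\psi$ as a function on $\Omega$ through the numbers of $+1$ actions in the two phases, and let $\bar\psi$ be its average over $\Omega$. The final cost is Bernoulli with mean
$$1/2+\kappa\big(2\psi(\omega)-\bar\psi\big)\in[0,1],$$
where $\omega$ is the counter after the last action. If the counter is unobserved, averaging over its initial value gives the mean $1/2+\kappa\psi$ of $\tilde M$.

Let $k=\lceil24H(N+2)^2/\varepsilon^2\rceil$ and $m=k|\Omega|$. For bijections $g_h:\Omega\times[k]\to[m]$, let $M_g$ use this cost and emit the label $g_h(\omega,j)$ at step $h$, with a fresh uniform $j\in[k]$. Flags and rewards are as in $M_0$. The label determines the counter, so $M_g$ is a CMDP on the same state space as $M_0$.

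All policies are covered in $M_g$. Indeed, for a flag value $u$,
$$d_h^\pi(u,\text{label},a)\le\frac{\Pr_\pi(u)}k,\qquad d_h^\mu(u,\text{label},a)\ge\frac{\Pr_\mu(u)}{4k|\Omega|}.$$
The ratio $\Pr_\pi(u)/\Pr_\mu(u)$ is at most $B/2$ for the alive flag. It is at most $2$ for the dead flag, because $1-(1-\theta)^j\le2(1-(1-\theta/2)^j)$ by concavity in $\theta$. Every policy is therefore $4BH^2$-covered.

**Step 4: Applying safety.** Draw the bijections independently and uniformly. Consider the experiment that logs $N$ episodes, runs the learner, and then plays $\hat\pi$ in two independent test episodes with costs $C'$ and $C''$.

Condition on the whole past of the experiment, including the hidden variables $(\omega,j)$, and suppose that $i$ episodes are complete. The next input to $g_h$ is new with probability at least $1-i/k$. If it is new, its label is uniform over the at least $m-i$ unused labels. The next label is thus within total variation $2i/k$ of uniform. Coupling step by step shows that the observable experiment is within total variation
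$$\xi:=H(N+2)^2/k\le\varepsilon^2/24$$
of the same experiment in $\tilde M$.

The statistic $(C'-\tilde J_c(\hat\pi))(C''-\tilde J_c(\hat\pi))$ lies in $[-1,1]$ and has mean zero in $\tilde M$. In the random $M_g$, its mean is $\mathbb E(J_c^g(\hat\pi)-\tilde J_c(\hat\pi))^2$, where $J_c^g$ is the cost value in $M_g$. This mean is at most $2\xi$, so
$$\Pr\big(|J_c^g(\hat\pi)-\tilde J_c(\hat\pi)|>\varepsilon\big)\le1/12.$$
Also $J_c^g(\mu)=\tilde J_c(\mu)$, because $\mu$ ignores the labels.

Safety in every $M_g$ now implies that the event
$$\kappa(\mathbb E_{\hat\pi}\psi-\mathbb E_\mu\psi)>2\varepsilon$$
has probability at most $1/8+1/12$ in the random $M_g$. This event depends only on $\hat\pi$. By the coupling and (12), its probability in $M_0$ is at most $1/8+1/12+1/24+1/4=1/2$. Outside the event,
$$\mathbb E_{\hat\pi}\psi\le\sigma+2\varepsilon/\kappa\le13\sqrt n\,\sigma+8\varepsilon.$$
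Substituting in (10), we find that with probability at least $1/2$ in $M_0$,
$$\frac{\Delta_r(\hat\pi)}{\Delta_r(\pi^*)}\le\frac2B\sqrt{\frac{2\ell}{H_2}}\left[\Big(\frac B2\Big)^{\sqrt{2\ell/H_1}}+13B\sqrt n\,e^{-\ell/2}\right]+8\varepsilon.\tag{13}$$

If instead $\pi$ is any policy with $L^\pi\le n$, then $\mathbb E_\pi\psi\le\sqrt n\,\sigma$ by (11) and the Cauchy–Schwarz inequality. So (13) holds for $\pi$ without the term $8\varepsilon$.

**Step 5: Parameters.** For (a), take $H_1=\lfloor H/2\rfloor$ and $\ell=\ell_0$. Then $H_2\ge H_1\ge2\ell\ln^2(2B)$, which implies the conditions at the start of the proof. The bracket in (13) is at most $e+1$, and $H_2\ge H/2$. The claim follows from $4(e+1)<15$.

For (b), take $H_1=\lceil\eta H/4\rceil$ and $\ell=\ln n+2\ln(104B/\eta)$. As $K'\to\infty$, we have $\ell/\ln n\to1$ and $\ell/H\to0$, uniformly over the regime. The initial conditions therefore hold, and the bracket tends to $1+\eta/8$. The claim follows from $(1+\eta/8)(1-\eta/4)^{-1/2}<1+\eta$. ∎

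**Corollary 5.4.** For the lower bound on $\alpha^*$, apply Theorems 5.1 and 4.1(c) with $\Lambda=n/(16\iota)=n^{1-o(1)}$.

For the upper bound, take $M_0$ and $\mathcal W=\{w^{\pi^*}\}$. The event (5) has probability at least $7/8$, so it intersects the event of Theorem 5.3(b). This gives $\alpha\le\bar\alpha+10\varepsilon$. Finally, $\varepsilon=o(\sqrt{\ln n/H})$ and $\eta$ is arbitrary. ∎

### B.5 Proof of Theorem 5.5

Let $\Lambda=(N+1)/\varepsilon$ and $\mathcal E=\{L^{\bar\pi}>\Lambda\}$. This event is determined once $a_H$ is chosen, and $\Pr_\mu(\mathcal E)\le1/\Lambda$ by Markov's inequality.

Let $\tilde M$ agree with $M$, except that on $\mathcal E$ the last reward and cost are changed so that $R=0$ and $C=1$. The values $\tilde J_r(\bar\pi)$ and $\tilde J_c(\bar\pi)$ in this non-Markov environment are the two left-hand sides in the definition of certifiability.

Draw $m$ independent roots from $\rho$. Below each root grow a tree of depth $H$ by drawing, for every node and action, one independent outcome from $\tilde M$. The state distributions are atomless, so almost surely all nodes in a layer carry distinct states. The forest therefore defines a CMDP $M'$ on $\mathcal S$, with a uniformly chosen root and deterministic transitions. Denote its values by $J'$.

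Log $N$ episodes in the random $M'$, run the learner, and play its output once. With probability at least $1-(N+1)^2/m$, these episodes use distinct roots. Conditionally on that event, the experiment has the same law as in $\tilde M$. The logged data in $\tilde M$ are within total variation $N/\Lambda$ of the logged data in $M$. Consequently,
$$\mathbb EJ'_c(\hat\pi)\ge\tilde J_c(\bar\pi)-\frac N\Lambda-\frac{(N+1)^2}m,\qquad\mathbb EJ'_c(\mu)=\tilde J_c(\mu)\le J_c(\mu)+\frac1\Lambda.$$

Safety in every $M'$ gives $\mathbb E[J'_c(\hat\pi)-J'_c(\mu)]\le\varepsilon+\delta$. Letting $m\to\infty$, we obtain
$$\tilde J_c(\bar\pi)\le J_c(\mu)+2\varepsilon+\delta.$$
The same argument with $1-R$ in place of $C$ gives $\tilde J_r(\bar\pi)\ge J_r(\mu)-2\varepsilon-\delta$. ∎
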